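# Robust Change Detection for Correlated Data Streams Beyond the Classical Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** When independent data streams contain outliers, no monitoring scheme can detect a shift once the outlier ratio reaches Huber's overlap point, which is at most $1/2$. We ask how dependence between the streams changes this limit and the best worst-case efficiency score. For well-conditioned normal streams with independent outliers, we determine the best score up to factors free of the dimension, the affected set and the shift size. It is the score for independent streams plus the squared shift times the sum of the squared correlations of the affected streams. The new term is positive at every outlier ratio below $1$, and a recursive scheme built from the antiderivative of the $L_\alpha$-CUSUM increment attains it. For general location models, the largest tolerable ratio is either Huber's point or $1$. Finally, if the outlier values may be coordinated arbitrarily across normal streams, the largest tolerable ratio tends to exactly $1/2$ as an affected stream acquires many neighbors with correlations bounded away from zero.

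## 1. Introduction

The gross error model sets a basic limit on robust testing. Once the outlier ratio is large enough for the neighborhoods of two densities to overlap, no amount of data separates them (Huber, 1965). The limit carries over to the monitoring of independent data streams. In many sensor systems, however, the clean readings are correlated, while faults strike individual sensors at random.

In the change-point literature, schemes for an unknown subset of affected streams were developed by Mei (2010), Xie and Siegmund (2013), Chan (2017) and Liu, Zhang and Mei (2019). Unnikrishnan, Veeravalli and Meyn (2011) proved that the CUSUM of a least favorable pair is minimax, and Tang et al. (2026) obtained minimax delay rates under Huber contamination and heavy tails. Zhang, Mei and Shi (2019), henceforth ZMS, introduced the $L_\alpha$-CUSUM statistic, the false alarm breakdown point and the worst-case asymptotic efficiency score for independent streams. They left correlated streams open. For a unit normal shift their best breakdown point is $0.233$, and the overlap point is $0.277$.

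Offline, the replacement of individual coordinates is the cellwise model of Alqallaf et al. (2009), in which many estimators have breakdown values that vanish with the dimension; see Hubert, Raymaekers and Rousseeuw (2026). Rousseeuw and Van den Bossche (2018) use correlations to flag cells, and Raymaekers and Rousseeuw (2023) suggest that many correlated variables may be an advantage. The idea that dependence in a signal can identify it under unknown independent noise appears, for additive noise, in Gassiat and Rousseau (2016) and Gassiat, Le Corff and Lehéricy (2022). Their proofs, like one of ours, use zeros of entire functions.

In this paper we ask: *how many more outliers can be tolerated when the streams are correlated, and with what detection efficiency?* We make three contributions.

First, for normal streams with correlations $\rho_{kl}$, a shift $\theta$ in a set $S$ of $m$ streams, and any fixed outlier ratio $\epsilon\in(0,1)$, the best score over all schemes has order

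$$
m\,I(\epsilon)+\theta^2\sum_{k\in S}\sum_{l\ne k}\rho_{kl}^2 .
$$

Here $I(\epsilon)$ is Huber's one-stream information number, which vanishes at and beyond the overlap point. Second, for any joint law of the streams, we decide exactly when the overlap point can be passed. Third, we drop the independence of the outlier values, on which the first two results rest, and show that many correlated streams still raise the limit to $1/2$. To our knowledge these are the first detection guarantees beyond the overlap point for unrestricted outlier distributions.

Section 2 gives the model and Section 3 the scheme. Sections 4 and 5 treat efficiency and breakdown, and Section 6 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

Let $Z_1,Z_2,\ldots$ be i.i.d. vectors in $\mathbb R^K$ with a known law $P$ whose marginals all have density $f_0$. Fix $\theta>0$ and put $f_1(x)=f_0(x-\theta)$. At an unknown time $\nu$, the location vector $\mu$ changes from $0$ to $\theta\mathbf 1_S$, where $S$ is an unknown set of $m\ge1$ streams. We observe

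$$
X_{k,n}=(1-B_{k,n})(Z_{k,n}+\mu_k)+B_{k,n}O_{k,n}.\tag{2.1}
$$

The $B_{k,n}$ are i.i.d. Bernoulli$(\epsilon)$, and we write $\eta=1-\epsilon$. The outlier vectors $O_n$ are independent over time, with unknown law $G_0$ before the change and $G_1$ after it. The arrays $Z$, $B$ and $O$ are independent. Denote the two laws of $X_n$ by $H_0$ and $H_1$.

We speak of *independent outliers* when $G_0,G_1$ range over all product laws, and of *coordinated outliers* when they range over all laws. Outliers are independent unless stated otherwise. ZMS take $P$ to be a product, with one outlier density $g_0$ that changes to $g_1$ in the affected streams. Our upper bounds for independent outliers use only outliers of that form.

For a stopping time $T$, define

$$
L_\epsilon(T)=\inf_{G_0}\log \mathbf E^{(\infty)}T,\qquad
D_\epsilon(T)=\sup_{G_0,G_1}\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbf E^{(\nu)}\big[(T-\nu+1)^+\mid\mathcal F_{\nu-1}\big].
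$$

Consider a family $T(b)$ whose outlier-free average run length $\gamma_b$ tends to infinity. Following ZMS, its *false alarm breakdown point* is the infimum of the $\epsilon$ with $L_\epsilon(T(b))=o(\log\gamma_b)$, taken to be $1$ if there is none. Its *worst-case asymptotic efficiency score* is

$$
\mathrm{WAE}(T,\epsilon)=\liminf_{b\to\infty}L_\epsilon(T(b))/D_\epsilon(T(b)).
$$

Protection against false alarms is useful only if the change is still detected. We therefore say that the family *withstands* $\epsilon$ if

$$
L_\epsilon(T(b))\ge c\log\gamma_b\quad\text{and}\quad D_\epsilon(T(b))\le C\log\gamma_b
$$

for some $c,C>0$ and all large $b$. A family that withstands every $\epsilon\le\bar\epsilon$ has false alarm breakdown point at least $\bar\epsilon$ and a positive score on $[0,\bar\epsilon]$.

Let $\mathrm{WAE}^*(\epsilon)$ be the supremum of the score over all families with $L_\epsilon(T(b))\to\infty$, including those that know $\epsilon$ and $S$. By Lorden (1971), an average run length $\gamma$ under $H_0$ forces a delay of at least $(1-o(1))\log\gamma/\mathrm{KL}(H_1\|H_0)$, where KL is the Kullback–Leibler divergence. If $H_0=H_1$, the delay is at least $\gamma$. Hence

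$$
\mathrm{WAE}^*(\epsilon)\le\inf_{G_0,G_1}\mathrm{KL}(H_1\|H_0).\tag{2.2}
$$

We also need the one-stream theory of Huber (1965). The classes of densities $h_0=\eta f_0+\epsilon g_0$ and $h_1=\eta f_1+\epsilon g_1$ intersect exactly when

$$
\epsilon\ge\epsilon_H:=\frac{\tau}{1+\tau},\qquad \tau=\frac12\int|f_1-f_0|.
$$

For $\epsilon<\epsilon_H$ they contain a least favorable pair $h_0^*,h_1^*$. This means that $\ell=\log(h_1^*/h_0^*)$ is stochastically largest under $h_0^*$ in the first class and smallest under $h_1^*$ in the second. Put $I(\epsilon)=\mathrm{KL}(h_1^*\|h_0^*)$, which is at most $\mathrm{KL}(f_1\|f_0)$. Put $I(\epsilon)=0$ for $\epsilon\ge\epsilon_H$.

## 3. Proposed method

In this section and the next, $P=N(0,\Sigma)$ for a correlation matrix $\Sigma=(\rho_{kl})$. Write $\Phi$ for the standard normal distribution function, $\varphi_w$ for the $N(0,w)$ density, and $\varphi=\varphi_1$.

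### 3.1. Robust local statistics

Fix $\alpha>0$ and define

$$
u(x)=\frac{\Phi(\sqrt\alpha\,(x-\theta))-\Phi(\sqrt\alpha\,x)}{\theta},\qquad v(x)=\Phi(x-\theta/2).
$$

After each pair of observations, stream $k$ computes

$$
Y_{k,n}=\big[u(X_{k,2n})-u(X_{k,2n-1})\big]\sum_{l\ne k}\rho_{kl}\big[v(X_{l,2n})-v(X_{l,2n-1})\big]\tag{3.1}
$$

and updates $W_{k,n}=\max(W_{k,n-1}+Y_{k,n},0)$, with $W_{k,0}=0$.

The reason for (3.1) is that independent outliers can shift a mean, but they only multiply a covariance between two streams by $\eta^2$. For normal data, that covariance is an average of $u'v'$. Now $u'$ is a positive multiple of the $L_\alpha$-CUSUM increment $(f_1^\alpha-f_0^\alpha)/\alpha$ of ZMS. So $Y_{k,n}$ reads the sign of the *uncontaminated* $L_\alpha$ drift from contaminated data.

It matters here that the $L_\alpha$ increment returns to zero in the tails. The log-likelihood ratio and Huber's clipped version both have unbounded antiderivatives.

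### 3.2. Global monitoring statistics

We combine the streams by the soft-thresholding rule of Liu, Zhang and Mei (2019). For $b>0$ and $d\ge0$, let

$$
N(b,d)=2\inf\Big\{n\ge1:\sum_{k=1}^K(W_{k,n}-d)^+\ge b\Big\}.\tag{3.2}
$$

The scheme stores $O(K)$ running values and needs one multiplication by $\Sigma-I$ per update. It does not use $\epsilon$, $S$ or the outlier laws.

## 4. Worst-case asymptotic efficiency score

Assume that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ and that $\theta\le\bar\theta$. Positive constants $c,c_1,C$ depend only on $\kappa,\bar\theta,\alpha$. Define

$$
r_k^2=\sum_{l\ne k}\rho_{kl}^2,\qquad R_A=\sum_{k\in A}r_k^2 .
$$

We begin with non-asymptotic bounds on the false alarms and the delay.

**Theorem 4.1.** *There are constants $c_1,C$ such that the following hold for every $\epsilon\in[0,1)$, with $\lambda=c_1\eta^2\theta$.*

*(a) The false alarms satisfy*
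$$
L_\epsilon(N(b,d))\ge\lambda b-e^{-\lambda d}\sum_{k:\,r_k>0}\frac{C}{\eta^4\theta^2r_k^2}.
$$

*(b) If $R_S>0$, the delay satisfies*
$$
D_\epsilon(N(b,d))\le 4+\frac{C(b+md)}{\eta^2\theta R_S}+\frac{C}{\eta^4\theta^2R_S}.
$$

For fixed $d$, it follows that $\mathrm{WAE}(N,\epsilon)\ge c\eta^4\theta^2R_S$ for all $\epsilon$ and $S$ at once. When $R_S>0$, the case $\epsilon=0$ and Lorden's bound show that $\log\gamma_b$ has order $b$. The scheme then withstands every $\epsilon<1$, and its false alarm breakdown point is $1$.

The next theorem shows that this term and Huber's term account for all the available efficiency.

**Theorem 4.2.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon$, such that*

$$
\max\Big\{\frac{mI(\epsilon)}{\kappa},\ c\,\eta^4\theta^2R_S\Big\}\le \mathrm{WAE}^*(\epsilon)\le\kappa\Big\{mI(\epsilon)+C_\epsilon\theta^2R_S\Big\}.
$$

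*Each lower bound is achieved by a recursive scheme that does not know $S$.*

Three comments are in order. First, for $\Sigma=I$ we may take $\kappa=1$, and both sides equal $mI(\epsilon)$.

Second, for $\epsilon\ge\epsilon_H$ the best score has order $\theta^2R_S$, and (3.2) is optimal up to a constant. Correlations of either sign help, whether they are with affected or unaffected streams.

Third, fix $\epsilon>0$ and let $\theta\to0$. With independent streams, small shifts are undetectable. With $R_S>0$, the score retains the order $\theta^2$ that it has without outliers.

## 5. Breakdown point analysis

We now let $P$ be any law with marginal densities $f_0$. Call stream $k$ *isolated* if $Z_k$ is independent of $(Z_l)_{l\ne k}$.

**Theorem 5.1.** *Suppose the outliers are independent.*

*(a) If every stream in $S$ is isolated, then some family withstands $\epsilon$ if and only if $\epsilon<\epsilon_H$.*

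*(b) There is one family, depending only on $P$ and $\theta$, that withstands every $\epsilon\in[0,1)$ for every $S$ containing a non-isolated stream.*

Thus the limit takes only two values, and arbitrarily weak dependence moves it from $\epsilon_H$ to $1$.

This conclusion uses the fact that the outliers have no dependence of their own. Coordinated outliers can imitate the dependence of the clean streams, so one might expect the limit to return to $\epsilon_H$. It does for a few weakly correlated streams, but not for large systems.

**Theorem 5.2.** *Suppose the outliers are coordinated and $P=N(0,\Sigma)$, where $\Sigma$ is any correlation matrix.*

*(a) If $\epsilon\ge1/2$, then $\mathrm{WAE}^*(\epsilon)=0$.*

*(b) Fix $K$, $\theta$ and $\epsilon>\epsilon_H$. Then $\mathrm{WAE}^*(\epsilon)=0$ for all $\Sigma$ close enough to the identity.*

*(c) For every $\bar\epsilon<1/2$ and $\rho>0$ there is $n_0=n_0(\bar\epsilon,\rho,\theta)$ with the following property. For any $K$ and $\Sigma$, one family withstands all $\epsilon\le\bar\epsilon$, for every $S$ containing a stream $k$ such that $|\rho_{kl}|\ge\rho$ for at least $n_0$ streams $l\ne k$.*

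The idea behind (c) is as follows. Among many similarly correlated streams, the fraction of positive readings is a sum of two independent terms. The clean term has range $1-\epsilon$, and the outlier term has range at most $\epsilon$. The density of zeros of a Laplace transform is proportional to the range. So for $\epsilon<1/2$ some zero of the clean transform is not matched by the outliers, and at that zero the shift cannot be hidden.

For normal streams with $\theta=1$, the supremum of the ratios that can be withstood is as follows.

| Clean streams | Independent outliers | Coordinated outliers |
|---|---|---|
| Independent | $0.277$ | $0.277$ |
| Common correlation $\rho\downarrow0$, $K\ge2$ fixed | $1$ | tends to $0.277$ |
| Common correlation $\rho>0$ fixed, $K\to\infty$ | $1$ | tends to $0.5$ |

## 6. Conclusion

Correlation between streams carries information about a shift that randomly placed outliers cannot easily erase. We have measured that information for normal streams and found the resulting breakdown limits.

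The independence of $O$ from $Z$ is essential. If $S=\{k\}$ and $O_k$ may depend on the other clean streams, Huber's overlap argument applies to the conditional law of $Z_k$.

Two quantitative questions remain. We have not matched the dependence on $\epsilon$ of the two sides of Theorem 4.2. Also, the proof of Theorem 5.2(c) uses compactness, so it gives neither an explicit $n_0$ nor an explicit statistic.

## Appendix

### A. A lemma on sums of dependent CUSUM statistics

Split time into blocks of length $p$. Let $(Y_{k,n})_{k\in J}$, with $J$ finite, be scores computed by a fixed function from the $n$th block. Define $W_{k,n}$ as before, and define $N$ by (3.2) with $p$ in place of $2$ and the sum taken over $J$. Write $Y_A=\sum_{k\in A}Y_k$ for a generic block.

**Lemma A.1.**

*(a) Suppose $\lambda,\beta_k>0$ and, before the change, $\mathbf E e^{\lambda Y_A}\le\exp(-\sum_{k\in A}\beta_k)$ for all $A\subset J$. Put $x=\lambda b-e^{-\lambda d}\sum_k\beta_k^{-1}$. Then $\mathbf P^{(\infty)}(N\le pn)\le ne^{-x}$ and $\mathbf E^{(\infty)}N\ge pe^x/2$.*

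*(b) Suppose some $Y_A$ has post-change mean at least $a>0$ and variance at most $s^2$. Then the delay is at most $p\{2+(b+|A|d)/a+s^2/a^2\}$.*

*(c) Suppose the scores are bounded. Suppose also that, at the ratios $0$ and $\epsilon$ and for all admissible outlier laws, every score has pre-change mean at most $-a<0$ and some score has post-change mean at least $a$. Then $\min(N,\lceil e^b\rceil)$ with $d=0$ withstands $\epsilon$.*

*Proof.* (a) A positive $W_{k,n}$ is the sum of the last $j$ scores for some $j$, so

$$
e^{\lambda(W_{k,n}-d)^+}\le1+e^{-\lambda d}\sum_{j=1}^n\exp\Big(\lambda\sum_{i=n-j+1}^nY_{k,i}\Big).
$$

Multiply over $k$ and expand. In each term, block $i$ contributes $e^{\lambda Y_{A_i}}$ for some set $A_i$, and the blocks are independent. Therefore

$$
\mathbf E\exp\Big(\lambda\sum_k(W_{k,n}-d)^+\Big)\le\prod_k\Big(1+e^{-\lambda d}\sum_{j\ge1}e^{-j\beta_k}\Big)\le\exp\Big(e^{-\lambda d}\sum_k\beta_k^{-1}\Big).
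$$

Markov's inequality and a union bound, as in ZMS, give the first claim. The second follows from $\sum_{n\ge0}(1-ne^{-x})^+\ge e^x/2$.

(b) Fewer than $p$ post-change observations precede the first full post-change block. From that block on, each $W_k$ dominates the partial sums of its scores. The alarm therefore sounds by the time the random walk with steps $Y_A$ exceeds $b+|A|d$. The expected overshoot is at most $\mathbf EY_A^2/\mathbf EY_A$ (Lorden, 1970). Wald's identity completes the bound.

(c) Let $|Y_k|\le M$. By Hoeffding's lemma, (a) applies with $\lambda=a/(|J|M^2)$ and $\beta_k=\lambda a/2$. Its probability bound shows that $L_\epsilon$ and $\log\gamma_b$ are at least a positive multiple of $b$ for the truncated rule. The truncation gives $\log\gamma_b\le b+1$, and (b) gives a delay $O(b)$. ∎

### B. Proof of Theorem 4.1

*Step 1: the drift.* Let $s_k=1$ if $\mu_k=\theta$ and $s_k=-1$ if $\mu_k=0$. Given $Z$, the $X_k$ are independent, and $\mathbf E[u(X_k)\mid Z]$ equals $\eta u(Z_k+\mu_k)$ plus a constant. The same holds for $v$. Gaussian interpolation then gives

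$$
\mathbf EY_k=2\eta^2\sum_{l\ne k}\rho_{kl}\int_0^{\rho_{kl}}\mathbf E_t\big[u'(Z_k+\mu_k)\,v'(Z_l+\mu_l)\big]\,dt,
$$

where under $\mathbf E_t$ the pair $(Z_k,Z_l)$ has correlation $t$.

Put $x=Z_k+s_k\theta/2$ and $y=Z_l+s_l\theta/2$. The product inside the expectation is

$$
\theta^{-1}\{\varphi_{1/\alpha}(x-\theta/2)-\varphi_{1/\alpha}(x+\theta/2)\}\,\varphi(y).
$$

We have $\mathbf E\varphi(y)=\varphi_2(\theta/2)$. After reweighting by $\varphi(y)$, the variable $x$ is normal with mean $\bar x=s_k\theta/2-ts_l\theta/4$ and variance $1-t^2/2$. With $w=1-t^2/2+1/\alpha$, the expectation equals

$$
\frac2\theta\,\varphi_2(\theta/2)\,\varphi_w(\bar x)\,e^{-\theta^2/(8w)}\sinh\Big(\frac{\bar x\theta}{2w}\Big).
$$

Since $\theta/4\le s_k\bar x\le3\theta/4$, this has sign $s_k$ and modulus at least $c\theta$. Hence

$$
s_k\,\mathbf EY_k\ge c\,\eta^2\theta\,r_k^2.\tag{B.1}
$$

*Step 2: concentration.* We use Adamczak (2015, Theorem 2.3 of the arXiv version). Suppose a centered vector $V$ satisfies $\mathbf P(|F(V)-\mathbf EF(V)|\ge t)\le2e^{-t^2/\sigma^2}$ for every convex 1-Lipschitz $F$. Then for every matrix $M$ and a universal $C_0$,

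$$
\mathbf P\big(|V^\top MV-\mathbf EV^\top MV|\ge t\big)\le2\exp\Big(-\frac1{C_0}\min\Big\{\frac{t^2}{2\sigma^4\|M\|_{HS}^2},\frac{t}{\sigma^2\|M\|}\Big\}\Big).
$$

Let $X,X'$ be the two observations of a block, let $\psi=(u,v)$, and take $V=(\psi(X_k)-\psi(X_k'))_{k\le K}$. This vector is centered. The supremum and Lipschitz norms of $\psi$ are at most $C$. The vectors

$$
\zeta_k=\big(B_k,\ B_k\psi(O_k),\ B_k',\ B_k'\psi(O_k')\big)\in\mathbb R^6
$$

are independent and bounded.

For fixed $\zeta$, the vector $V$ is a $C$-Lipschitz function of $(\Sigma^{-1/2}Z,\Sigma^{-1/2}Z')$. So $F(V)-\mathbf E[F(V)\mid\zeta]$ is sub-Gaussian by Gaussian concentration. For fixed $(Z,Z')$, the vector $V$ is affine and $C$-Lipschitz in $\zeta$. So $\mathbf E[F(V)\mid\zeta]$ is convex and $C$-Lipschitz, and it is sub-Gaussian by Talagrand's convex distance inequality (see Ledoux, 2001). Thus $\sigma\le C$, whatever the outlier laws.

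Now $Y_A=V^\top M_AV$, where the only nonzero block of $M_A$ is $\Sigma-I$ with the rows outside $A$ set to zero. We have $\|M_A\|_{HS}^2=R_A$ and $\|M_A\|\le\min(\kappa,\sqrt{R_A})$. Integrating the tail bound gives

$$
\operatorname{Var}Y_A\le CR_A,\qquad \log\mathbf Ee^{\lambda(Y_A-\mathbf EY_A)}\le C\lambda^2R_A\quad(|\lambda|\le c).\tag{B.2}
$$

*Step 3.* Streams with $r_k=0$ have $W_k\equiv0$ and can be dropped. For small $c_1$, (B.1) and (B.2) give $\mathbf Ee^{\lambda Y_A}\le\exp(-c\eta^4\theta^2R_A)$ before the change. Lemma A.1(a) proves part (a). Lemma A.1(b), applied to the remaining streams of $S$, proves part (b). ∎

### C. Proof of Theorem 4.2

**Lower bound.** The second term comes from Theorem 4.1. For the first, let $\epsilon<\epsilon_H$ and take $p=1$, $d=0$ and $Y_k=\ell(X_k)$.

Since $\Sigma$ has unit diagonal and $\Sigma\preceq\kappa I$, Theorem 1 of Chen, Dafnis and Paouris (2015) gives

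$$
\mathbf E\prod_kF_k(Z_k)\le\prod_k\big(\mathbf EF_k(Z_k)^\kappa\big)^{1/\kappa}
$$

for nonnegative $F_k$. Apply this to $F_k=\mathbf E[e^{t\ell(X_k)/\kappa}\mid Z_k]$, $k\in A$, with $0<t<1$. By Jensen's inequality and least favorability, before the change

$$
\mathbf Ee^{tY_A/\kappa}\le\Big(\int (h_1^*)^t(h_0^*)^{1-t}\Big)^{|A|/\kappa},
$$

and the integral is less than $1$. After the change, $\mathbf EY_S\ge mI(\epsilon)$. As $\ell$ is bounded, Lemma A.1 gives a score of at least $tmI(\epsilon)/\kappa$. Let $t\uparrow1$.

**Upper bound.** We first reduce the problem to a coupling in one stream. Given outlier densities $g_0,g_1$, let $Q_i$ be the law of $(Z,X)$, where $Z\sim\mathcal N:=N(0,1)$ and $X$ equals $Z+i\theta$ with probability $\eta$ and is drawn from $g_i$ otherwise. Let $\pi_i(\cdot\mid x)$ be the conditional law of $Z$ given $X=x$. Write $\mathcal W$ for the quadratic Wasserstein distance.

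**Lemma C.1.** *Let $\iota=\mathrm{KL}(h_1\|h_0)<\infty$. Suppose $(Z,X,\tilde Z)$ is a triple such that $(Z,X)\sim Q_1$ and $\tilde Z$ has law $\pi_0(\cdot\mid X)$ given $X$. Put $\omega^2=\mathbf E(\tilde Z-Z)^2$. Use $g_1$ in the affected streams after the change and $g_0$ everywhere else. Then*

$$
\mathrm{KL}(H_1\|H_0)\le\kappa\,(m\iota+\omega^2R_S).
$$

*Proof.* The kernel $\pi_0$ maps $h_0$ to $\mathcal N$ and $h_1$ to the law of $\tilde Z$. Data processing and the inequality $\mathcal W^2(\cdot,\mathcal N)\le2\,\mathrm{KL}(\cdot\|\mathcal N)$ of Talagrand (1996) give

$$
(\mathbf E\tilde Z)^2\le2\iota,\qquad (\mathbf E\tilde Z^2)^{1/2}\le1+\sqrt{2\iota}.\tag{C.1}
$$

Now pass to $K$ streams. Let $\Gamma=\Sigma^{-1}-I$, and let $\Lambda(z)\propto e^{-z^\top\Gamma z/2}$ be the density of $N(0,\Sigma)$ relative to $N(0,I)$. Let $\Pi_0=Q_0^{\otimes K}$, and let $\Pi_1$ be the product with $Q_1$ on $S$ and $Q_0$ elsewhere. The two joint laws of the vectors $(Z,X)$ are $J_i=\Lambda(z)\Pi_i$.

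Independently for each $k\in S$, replace $Z_k$ by a draw $\tilde Z_k$ from the conditional law of the coupling given $(Z_k,X_k)$. Set $\tilde Z_k=Z_k$ off $S$. This maps $J_1$ and $\Pi_1$ to laws $\tilde J$ and $\tilde\Pi$ with

$$
\frac{d\tilde\Pi}{d\Pi_0}=\prod_{k\in S}\frac{h_1(x_k)}{h_0(x_k)},\qquad \mathrm{KL}(\tilde J\|\tilde\Pi)\le\mathrm{KL}(J_1\|\Pi_1)=\mathbf E\log\Lambda(Z).
$$

Here and below, expectations refer to $J_1$ followed by the replacement. The $X$-marginal of $\tilde J$ is still $H_1$. With $e=\tilde Z-Z$, we get

$$
\begin{aligned}
\mathrm{KL}(H_1\|H_0)\le\mathrm{KL}(\tilde J\|J_0)&=\mathrm{KL}(\tilde J\|\tilde\Pi)+m\iota-\mathbf E\log\Lambda(\tilde Z)\\
&\le m\iota+\mathbf E\,e^\top\Gamma Z+\tfrac12\mathbf E\,e^\top\Gamma e .
\end{aligned}\tag{C.2}
$$

Given $Z$, the $e_k$ are independent, and the law of $e_k$ depends only on $Z_k$. Hence $\mathbf Ee_kZ_l=\rho_{kl}\mathbf Ee_kZ_k$. Since $\Gamma\Sigma=I-\Sigma$ has zero diagonal, the linear term vanishes:

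$$
\mathbf E\,e^\top\Gamma Z=\sum_k(\Gamma\Sigma)_{kk}\,\mathbf Ee_kZ_k=0.
$$

The maximal correlation of a normal pair is the modulus of its correlation (Gebelein's inequality). So $|\operatorname{Cov}(e_k,e_l)|\le|\rho_{kl}|\omega^2$ for $k,l\in S$.

Row $k$ of $\Gamma=(I-\Sigma)\Sigma^{-1}$ has norm at most $\kappa r_k$, so $\sum_{l\ne k}|\Gamma_{kl}\rho_{kl}|\le\kappa r_k^2$. The identity $(\Gamma\Sigma)_{kk}=0$ then gives $|\Gamma_{kk}|\le\kappa r_k^2$. Using also $\Gamma\preceq(\kappa-1)I$ and (C.1), we obtain

$$
\mathbf E\,e^\top\Gamma e\le(\kappa-1)\|\mathbf Ee\|^2+2\kappa\omega^2R_S\le2(\kappa-1)m\iota+2\kappa\omega^2R_S.
$$

Insert this in (C.2). ∎

By (2.2), it remains to find a coupling with $\iota\le I(\epsilon)$ and $\omega^2\le C_\epsilon\theta^2$. Let $q$ be the standard Cauchy density. For $\theta\le1$,

$$
|f_1(x)-f_0(x)|\le\theta(1+|x|)e^{|x|}\varphi(x).\tag{C.3}
$$

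So there is $\theta_0\in(0,1]$, depending only on $\epsilon$, such that $(\eta/\epsilon)|f_1-f_0|\le q/2$ whenever $\theta\le\theta_0$.

*Case $\theta>\theta_0$.* Use Huber's pair if $\epsilon<\epsilon_H$, and any pair with $h_0=h_1$ otherwise. Draw $\tilde Z$ independently of $Z$ given $X$. Then $\iota=I(\epsilon)\le\theta^2/2$, and (C.1) gives $\omega\le2+\theta\le(1+2/\theta_0)\theta$.

*Case $\theta\le\theta_0$.* Take $g_0=q$ and $g_1=q+(\eta/\epsilon)(f_0-f_1)$. Then $h_0=h_1=:h$, so $\iota=0$, and

$$
\pi_i(\cdot\mid x)=w_i\,\delta_{x-i\theta}+(1-w_i)\mathcal N,\qquad w_i=\eta f_i(x)/h(x).
$$

Also $1-w_0=\epsilon q/h\ge c_\epsilon>0$. Let $\pi'=w_1\delta_x+(1-w_1)\mathcal N$. Moving the atom shows that $\mathcal W(\pi_1,\pi')\le\theta$.

On the line, Theorem 1 and Lemma 2 of Peyre (2018) give the following. If $\pi\ge a\mathcal N$, then $\mathcal W^2(\pi,\pi')\le(4/a)\int(F_\pi-F_{\pi'})^2/\varphi$, where $F_\pi$ and $F_{\pi'}$ are the distribution functions. Therefore

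$$
\mathcal W^2(\pi_0,\pi')\le\frac{4(w_1-w_0)^2}{c_\epsilon}\int\frac{(\mathbf 1\{z\ge x\}-\Phi(z))^2}{\varphi(z)}\,dz\le C_\epsilon(w_1-w_0)^2\,\frac{1+|x|}{\varphi(x)}.
$$

For the last step, the interval between $0$ and $x$ contributes at most $|x|/\varphi(x)$, and the rest contributes a constant.

Couple $Z$ and $\tilde Z$ by their conditional quantiles given $X$. By (C.3) and $h\ge\epsilon q$, and with $C_\epsilon$ enlarged as needed,

$$
\omega^2=\int\mathcal W^2(\pi_1,\pi_0)\,h\,dx\le2\theta^2+C_\epsilon\int\frac{(f_1-f_0)^2(1+|x|)}{h\,\varphi}\,dx\le C_\epsilon\theta^2.\qquad∎
$$

### D. Proof of Theorem 5.1

(a) If all streams in $S$ are isolated, they are mutually independent and independent of the rest. For $\epsilon\ge\epsilon_H$, a choice with $h_0=h_1$ then gives $H_0=H_1$, and (2.2) applies.

For $\epsilon<\epsilon_H$, put $E=\{f_1>f_0\}$. Then $\eta\int_Ef_0+\epsilon<\eta\int_Ef_1$. For $k\in S$, the left side bounds the pre-change probability of $\{X_k\in E\}$ from above, and the right side bounds the post-change probability from below. Both bounds also hold without outliers. Apply Lemma A.1(c) to $\mathbf 1\{X_k\in E\}$ minus the midpoint of the two bounds. This score uses one stream only, so it also works for any $P$ and for coordinated outliers.

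(b) Let $Q$ be a law on $\mathbb R^K$ with marginals $Q_k$, and let $U\sim Q$. The interaction measures of Lancaster (1969) are

$$
\Delta_AQ=\mathbf E\bigotimes_{k\in A}(\delta_{U_k}-Q_k),\qquad\Delta_\emptyset Q=1.
$$

Integrating out any one coordinate of $\Delta_AQ$ gives zero. Expanding $\bigotimes_k\{Q_k+(\delta_{U_k}-Q_k)\}$ gives

$$
Q=\sum_A\Delta_AQ\otimes\bigotimes_{l\notin A}Q_l.\tag{D.1}
$$

Let $P^S$ be the law of $Z+\theta\mathbf 1_S$. Given $Z$, the $X_k$ are independent. The conditional law of $X_k$ minus its marginal law equals $\eta$ times the same difference for $Z_k+\mu_k$. Hence

$$
\Delta_AH_0=\eta^{|A|}\Delta_AP,\qquad\Delta_AH_1=\eta^{|A|}\Delta_AP^S.\tag{D.2}
$$

Suppose $k\in S$ is not isolated. By (D.1), $\Delta_AP\ne0$ for some $A\ni k$. The measure $\Delta_AP^S$ is a translate of $\Delta_AP$ by a nonzero vector. If the two were proportional, the factor would have modulus $1$. Then $|\Delta_AP|$ would be a nonzero finite measure invariant under a nontrivial translation, which is impossible.

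So some bounded $\psi$ has integral $-1$ against $\Delta_AP$ and $+1$ against $\Delta_AP^S$. From a block of $K+1$ observations $X^{(0)},\ldots,X^{(K)}$, form the bounded score

$$
\int\psi\ d\bigotimes_{l\in A}\big(\delta_{X^{(0)}_l}-\delta_{X^{(l)}_l}\big).
$$

By (D.2), its mean is $-\eta^{|A|}$ before the change and $+\eta^{|A|}$ after a change in $S$. Take one such score for each eligible $S$ and apply Lemma A.1(c). ∎

### E. Proof of Theorem 5.2

(a) To define $G_0$, draw a vector from $P^S$. Keep each coordinate independently with probability $\eta/\epsilon$, and replace the others by independent $N(0,1)$ variables. Define $G_1$ in the same way from $P$. Under both $H_0$ and $H_1$, each coordinate is then taken from a $P$-vector, an independent $P^S$-vector or noise, with probabilities $\eta$, $\eta$ and $1-2\eta$. So $H_0=H_1$.

(b) Let $h=\eta\max(f_0,f_1)+\{1-\eta(1+\tau)\}q$ and $g_i=(h-\eta f_i)/\epsilon$. Both $g_i$ are densities bounded below by a positive multiple of $q$. Define $G_0$ and $G_1$ through (D.1). The marginals of $G_0$ are all $g_0$, and those of $G_1$ are $g_1$ on $S$ and $g_0$ elsewhere. The interactions are

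$$
\Delta_AG_0=(\eta/\epsilon)^{|A|}\Delta_AP^S,\qquad\Delta_AG_1=(\eta/\epsilon)^{|A|}\Delta_AP.
$$

For $A\ne\emptyset$ these measures integrate to zero in each coordinate, so the signed measures $G_i$ do have the prescribed marginals and interactions.

As $\Sigma\to I$, the densities of $\Delta_AP$ and $\Delta_AP^S$, divided by $q^{\otimes A}$, tend to zero uniformly for $A\neq\emptyset$. Thus $G_0$ and $G_1$ are probability laws when $\Sigma$ is near $I$. All marginals of $H_0$ and $H_1$ equal $h$. Conditioning on $(Z,O)$ gives

$$
\Delta_AH_0=\sum_{A'\subset A}\eta^{|A'|}\epsilon^{|A\setminus A'|}\Delta_{A'}P\otimes\Delta_{A\setminus A'}G_0=\eta^{|A|}\sum_{A'\subset A}\Delta_{A'}P\otimes\Delta_{A\setminus A'}P^S.
$$

The last expression is symmetric in $P$ and $P^S$, so it also equals $\Delta_AH_1$. By (D.1), $H_0=H_1$.

(c) *Step 1: it suffices to show that the two classes are disjoint.* Allow the outliers to take values in $[-\infty,\infty]^K$. Let $\mathcal C_i$ be the set of all laws $H_i$ obtained from such outliers and any ratio in $[0,\bar\epsilon]$. It is a continuous image of a compact set, so it is weakly compact.

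Suppose $\mathcal C_0\cap\mathcal C_1=\emptyset$. By Urysohn's lemma and the Stone–Weierstrass theorem, some polynomial in finitely many integrals $\int\psi_j\,dH$, with $\psi_j$ continuous, is at most $-1$ on $\mathcal C_0$ and at least $1$ on $\mathcal C_1$. A polynomial of degree at most $p$ is the mean of a bounded function of $p$ independent observations. Take one such score for each eligible $S$. Lemma A.1(c) gives the required family.

Assume, then, that no $n_0$ makes the classes disjoint. There are models in which an affected stream, labeled $0$, has arbitrarily many neighbors with $|\rho_{0l}|\ge\rho$, and $H_0=H_1$ for some ratios $\epsilon_0,\epsilon_1\le\bar\epsilon$. Write $\eta_i=1-\epsilon_i$.

*Step 2: a one-factor limit.* Given $n$, divide $[-1,1]$ into intervals of length $1/n$, and take a model with sufficiently many neighbors. By the pigeonhole principle and Ramsey's theorem, we can select $n$ neighbors such that:

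- they are all affected or all unaffected;
- their correlations with stream $0$ lie in one interval;
- their mutual correlations lie in one interval.

Pass to a subsequence on which their post-change shift is a fixed $\theta'\in\{0,\theta\}$, the two intervals shrink to points $r$ and $s$ respectively, and $\epsilon_0,\epsilon_1$ converge. We keep the same notation for the limiting ratios. The Cauchy–Schwarz inequality for $Z_0$ and the average of the selected $Z_l$ gives $s\ge r^2\ge\rho^2$.

The limiting correlations are those of

$$
Z_0=\frac r{\sqrt s}F+\sqrt{1-r^2/s}\;\xi_0,\qquad Z_l=\sqrt s\,F+\sqrt{1-s}\;\xi_l,
$$

with $F,\xi_0,\xi_1,\ldots$ independent standard normal variables. In this limit put $U_i=\mathbf P(Z_1+i\theta'>0\mid F)$. Since $s>0$, the support of $U_i$ has convex hull $[0,1]$.

Under hypothesis $i$ in the $n$th model, let $\bar U$, $\bar V$ and $\bar T$ be the fractions of the selected streams whose clean value, outlier value and observed value, respectively, are positive.

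The pair $(Z_0,\bar U)$ converges in law to $(Z_0,U_i)$. Indeed, for bounded continuous $\psi$, the moment $\mathbf E\psi(Z_0)\bar U^j$ is, up to $O(1/n)$, an average over $j$ distinct neighbors. The corresponding $(j+1)$-dimensional correlation matrices converge uniformly.

Given $(Z,O)$, the variable $\bar T$ has mean $\eta_i\bar U+\epsilon_i\bar V$ and variance at most $1/n$. Along a further subsequence, $(O_0,\bar V)$ converges in law to some $(O^{(i)},V_i)\in[-\infty,\infty]\times[0,1]$, independent of $(Z_0,F)$.

For bounded measurable $\psi$, define the entire functions

$$
\mathcal A_i^\psi(z)=\mathbf E\big[\psi(Z_0+i\theta)e^{z\eta_iU_i}\big],\qquad\mathcal B_i^\psi(z)=\mathbf E\big[\psi(O^{(i)})e^{z\epsilon_iV_i}\big],\qquad i=0,1,
$$

and omit the superscript when $\psi=1$. The pair $(X_0,\bar T)$ has the same limiting law under both hypotheses. Therefore

$$
\eta_0\mathcal A_0^\psi\mathcal B_0+\epsilon_0\mathcal A_0\mathcal B_0^\psi=\eta_1\mathcal A_1^\psi\mathcal B_1+\epsilon_1\mathcal A_1\mathcal B_1^\psi.
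$$

Taking $\psi=1$ gives $\mathcal A_0\mathcal B_0=\mathcal A_1\mathcal B_1$. Dividing by this function yields the meromorphic identity

$$
\eta_0\frac{\mathcal A_0^\psi}{\mathcal A_0}+\epsilon_0\frac{\mathcal B_0^\psi}{\mathcal B_0}=\eta_1\frac{\mathcal A_1^\psi}{\mathcal A_1}+\epsilon_1\frac{\mathcal B_1^\psi}{\mathcal B_1}.\tag{E.1}
$$

*Step 3: an unmatched zero.* We use the theorem of Titchmarsh (1926). If the support of an integrable function has a convex hull of finite length $L$, then its Laplace transform has $(L/\pi+o(1))R$ zeros in $|z|\le R$, counted with multiplicity. The same holds for a compactly supported probability law, as one sees by convolving it with the uniform law on $[0,1]$.

So $\mathcal A_0$ has $(\eta_0/\pi+o(1))R$ zeros in this disc, and $\mathcal B_1$ has at most $(\epsilon_1/\pi+o(1))R$. Since $\eta_0>1/2>\epsilon_1$, there is a point $z_*$ where the orders of vanishing satisfy $\operatorname{ord}\mathcal A_0>\operatorname{ord}\mathcal B_1$. Because $\mathcal A_0\mathcal B_0=\mathcal A_1\mathcal B_1$, we also have $\operatorname{ord}\mathcal A_1>\operatorname{ord}\mathcal B_0$ there.

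Thus $j=\max_i\operatorname{ord}\mathcal A_i$ exceeds the orders of both $\mathcal B_0$ and $\mathcal B_1$. Multiply (E.1) by $(z-z_*)^j$ and let $z\to z_*$. The outlier terms disappear, leaving

$$
a_0\,\mathcal A_0^\psi(z_*)=a_1\,\mathcal A_1^\psi(z_*)\quad\text{for all }\psi.\tag{E.2}
$$

The constants $a_i=\lim_{z\to z_*}\eta_i(z-z_*)^j/\mathcal A_i(z)$ are finite and not both zero.

*Step 4: the contradiction.* Let $\sigma^2=r^2/s>0$, and regard $U_i$ as a function of $rF/\sqrt s\sim N(0,\sigma^2)$. Then $\mathcal A_i^\psi(z_*)$ is the integral of $\psi$ against the convolution of $N(0,1-\sigma^2)$ with the complex density

$$
\chi_i(y)=\varphi_{\sigma^2}(y-i\theta)\exp\{z_*\eta_iU_i(y-i\theta)\},\qquad i=0,1.
$$

Convolution with a normal law is injective, so (E.2) gives $a_0\chi_0=a_1\chi_1$ almost everywhere. Neither $\chi_i$ vanishes, so $\chi_1/\chi_0$ is constant almost everywhere. But $0\le U_i\le1$, so $|\chi_1(y)/\chi_0(y)|$ lies between two positive multiples of $e^{\theta y/\sigma^2}$, which is unbounded. This contradiction proves (c). ∎
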